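# Adaptive Bases for Global Convergence of Finite-Width Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can gradient training of a two-layer network of fixed, finite width drive the population loss to zero? We answer positively for Gaussian inputs and absolute-value (symmetrized ReLU) units, in every dimension and for every teacher network, with output weights of arbitrary signs. The hidden layer is treated as an adaptive basis that moves on a slower time scale than the output layer. No regularization, restarts or stages are used. For fixed input dimension, the required width and ratio of time scales are polynomial in the conditioning of the teacher and do not depend on the accuracy. Gradient flow converges at rate $O(\log t/t)$, and its on-line version converges as well. The main step is a gradient inequality that excludes critical points with small positive loss, uniformly in the width.

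## 1 Introduction

The teacher–student problem is a basic model of feature learning. Labels are produced by an unknown two-layer network, and a wider network is fitted to them by gradient descent. Mean-field theory shows that the limit of the training flow, if there is one, is optimal at infinite width [7,15]. Kernel arguments reach any given error, but with a width that grows as the error shrinks. To our knowledge it has remained open whether, for a general teacher, the unmodified flow reaches zero loss at some finite width.

Two difficulties stand in the way. Far from the teacher, the loss can have spurious local minima [18]. Near the teacher, over-parameterization destroys local convexity and the Polyak–Łojasiewicz inequality [19]. The second difficulty is worse when output weights have both signs, since a small loss may then hide large neurons that nearly cancel.

Our starting point is the adaptive basis scheme that Di Castro and Mannor [8] introduced for reinforcement learning. They split an approximator into linear coefficients, learned on a fast time scale, and nonlinear basis parameters, learned on a slow one. The analysis for a fixed basis is reused on the fast scale, and only the slow motion needs a new argument.

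We apply this division to a network. The fast output weights solve an almost convex problem, and push the loss below a fixed threshold before the basis has moved far. Below the threshold we show that the basis cannot stall. If the output weights are near equilibrium, then either moving one basis function or contracting a whole group of them towards a teacher neuron reduces the loss. As a result, a network of width $m$, whose output layer learns $\beta$ times faster than its hidden layer, satisfies with high probability
$$L(t)\le \frac{6m+32\beta^{-1}\log t}{t}\qquad\text{for all }t\ge1,$$
once $m$ and $\beta$ exceed thresholds that do not depend on $t$.

Two lines of work are closest to this one. The first concerns separated time scales. Marion and Berthier [14] prove a finite-width guarantee for univariate, piecewise constant targets. The analyses in [3,10] are asymptotic in the width, and [5] treats fine-tuning.

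The second line concerns convergence near the teacher. Zhou, Ge and Jin [23] use the same units and inputs as we do, and prove convergence below a loss threshold that is independent of the width. They require all output weights, of both networks, to be positive. Zhou and Ge [22] allow both signs, using a staged algorithm with decreasing weight decay and a non-degeneracy assumption on the teacher. Both papers have a better dependence on the dimension than ours. Chizat [6] combines fast weights with a local inequality, as we do, for regularized problems with smooth features and a non-degenerate minimizer. Akiyama and Suzuki [1] treat regularized training with orthogonal ReLU teachers. Without regularization, Xu and Du [21] prove global convergence for a teacher with one neuron. The present result needs no positivity, orthogonality, non-degeneracy or regularization.

Section 2 sets up the problem and collects the tools. Section 3 presents the algorithms, and Section 4 states and proves the theorems. Section 5 discusses their scope.

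## 2 Preliminaries

This section describes the model, expresses its loss as a Sobolev norm, and recalls two facts from stochastic approximation.

### 2.1 The Framework

The input is $x\sim N(0,I_d)$. We write $\langle f,g\rangle=\mathrm E[f(x)g(x)]$, with norm $\|\cdot\|$, and use $|\cdot|$ for Euclidean norms. The teacher is
$$f^*(x)=\sum_{i=1}^k b_i|u_i\cdot x|,\qquad |u_i|=1 .$$

**Assumption 1.** *We have $\sum_i|b_i|\le1$ and $|b_i|\ge b_*>0$. The angle between any two of the lines $\mathbb Ru_i$ is at least $\tau\in(0,1]$.*

Every nonzero teacher satisfies this after merging parallel neurons and rescaling. We measure its conditioning by $\Gamma=2/(b_*\tau)$. Note that $\Gamma\ge2k$ and $\|f^*\|\le1$.

Since $\max(z,0)=(|z|+z)/2$, every bias-free ReLU network is a network of this form plus a linear function. Linear functions are orthogonal to even ones. Hence a linear term added to the student evolves separately under gradient flow and converges exponentially, and we omit it.

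Notation: $C,c,C_0,c_0,\dots$ are positive constants that depend only on $d$. Those without a subscript may change from line to line.

### 2.2 The Kernel and Its Norm

Let $\kappa(w,w')=\mathrm E\,|w\cdot x||w'\cdot x|$, and let $\vartheta$ be the angle between $w$ and $w'$. The standard Gaussian formulas are
$$\kappa=\tfrac2\pi|w||w'|\big(\sin\vartheta+(\tfrac\pi2-\vartheta)\cos\vartheta\big),\qquad 
\nabla_w\kappa=\tfrac2\pi\Big(|w'|\sin\vartheta\,\frac{w}{|w|}+(\tfrac\pi2-\vartheta)w'\Big).\tag{1}$$
In particular, $\nabla_w\kappa$ is locally Lipschitz for $w,w'\ne0$.

In the rest of this subsection $d$ is even, and $s=d/2+1$. Thus $s\ge 2$ is an integer and $s-(d-1)/2=3/2$. Let $S$ be the unit sphere. Let $\mathcal H$ be the space of even, 1-homogeneous functions on $\mathbb R^d\setminus\{0\}$ whose restriction to $S$ lies in the Sobolev space $H^s(S)$. We write $\nabla^sF$ for the tensor of all derivatives of order $s$, and a colon for the inner product of tensors.

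Kernels such as $\kappa$ are known to generate Sobolev spaces [2]. We need the following exact local form of the norm.

**Lemma 2.** *For a suitable $c$, the form $[F,G]=c\int_S\nabla^sF:\nabla^sG$ is an inner product on $\mathcal H$, equivalent to that of $H^s(S)$. For every $w\neq0$, the function $\kappa(\cdot,w)$ lies in $H^{s+1}(S)$, and $[\kappa(\cdot,w),F]=F(w)$ for all $F\in\mathcal H$.*

*Proof.* If $V$ is a smooth vector field, homogeneous of degree $1-d$, the divergence theorem on $\{1<|w|<2\}$ gives $\int_S\operatorname{div}V=0$. Using this $s$ times, for smooth $F,G\in\mathcal H$,
$$\int_S\nabla^sF:\nabla^sG=\int_SF\,(-\Delta)^sG .$$
Let $Y_l$ be a spherical harmonic of even degree $l$, evaluated at $w/|w|$. We have $\Delta(|w|^qY_l)=(q-l)(q+l+d-2)|w|^{q-2}Y_l$. It follows that, on $S$,
$$(-\Delta)^s(|w|Y_l)=p_l^2Y_l,\qquad p_l=(l-1)(l+1)\cdots(l+d-1).$$
Since $|p_l|\asymp(1+l)^s$, the norms are equivalent.

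The cosine transform $Y\mapsto\int_S|w\cdot x|Y(x)\,dx$ annihilates odd harmonics. It multiplies those of even degree $l$ by a number of absolute value $C/|p_l|$; this is the classical Funk–Hecke computation [13, Ch. 3]. On $S$, $\kappa$ is a constant multiple of the kernel of the square of this transform. Its eigenvalues are therefore proportional to $p_l^{-2}$, which gives the reproducing property.

Finally, the harmonics of degree $l$ span a space of dimension $O((1+l)^{d-2})$. For $|w|=1$, the squared $H^{s+1}$ norm of $\kappa(\cdot,w)$ is thus at most $C\sum_l(1+l)^{2s+2-4s+d-2}=C\sum_l(1+l)^{-2}$. ∎

We also need a form of Hardy's inequality. For a function $\varphi$ on $\mathbb R^{d-1}$, define
$$h_\varphi(y)=\sum_{j=0}^s|y|^{j-s}|\nabla^j\varphi(y)| .$$
Recall the Sobolev embedding $H^s\subset C^{1,1/2}$ in dimension $d-1$.

**Lemma 3.** *If $\varphi\in H^s(\mathbb R^{d-1})$ has compact support, $\varphi(0)=0$ and $\nabla\varphi(0)=0$, then $\int h_\varphi^2\le C\int|\nabla^s\varphi|^2$.*

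*Proof.* By density we may take $\varphi$ smooth. For $j<s$, multiply the identity $\operatorname{div}(y|y|^{2(j-s)})=(2j-3)|y|^{2(j-s)}$ by $|\nabla^j\varphi|^2$ and integrate by parts. There is no boundary term at the origin, because $|\nabla^j\varphi|=O(|y|^{\max(2-j,0)})$. The Cauchy–Schwarz inequality gives
$$(j-\tfrac32)^2\int|y|^{2(j-s)}|\nabla^j\varphi|^2\le\int|y|^{2(j+1-s)}|\nabla^{j+1}\varphi|^2 .$$
Chaining these inequalities proves the lemma. ∎

### 2.3 Stochastic Approximation

We write $\mathrm E_n$ for expectation given the history up to time $n$. The following result is due to Robbins and Siegmund [17].

**Theorem 4.** *Let $X_n,A_n,B_n,D_n$ be nonnegative adapted processes with $\mathrm E_nX_{n+1}\le(1+A_n)X_n+B_n-D_n$. Almost surely on $\{\sum A_n<\infty,\ \sum B_n<\infty\}$, $X_n$ converges and $\sum D_n<\infty$.*

If moreover $A_n=0$ and $\sum B_n\le\bar B$ surely, the maximal inequality for nonnegative supermartingales gives, conditionally on the initial state,
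$$\Pr(\sup_nX_n\ge\lambda)\le(X_0+\bar B)/\lambda.\tag{2}$$

We also use the finite-horizon ODE approximation, which follows from the inequalities of Doob and Gronwall (see [4]). Suppose that the mean field of an iteration is Lipschitz, and its noise has bounded conditional variance, in a fixed neighborhood of an ODE solution on a bounded time interval. Then, as the largest step size tends to zero, the iterates converge in probability to that solution, uniformly on the interval. The speed of convergence depends only on these bounds, the size of the neighborhood and the length of the interval.

## 3 Main Results

We now write the student as an adaptive basis and give two algorithms. Their guarantees are Theorems 8 and 9.

### 3.1 Adaptive Bases

The student, its residual and its loss are
$$f(x)=\sum_{j=1}^ma_j|w_j\cdot x|,\qquad r=f^*-f,\qquad L=\tfrac12\|r\|^2 .$$
The vector $a\in\mathbb R^m$ is the linear parameter, and $W=(w_1,\dots,w_m)$ determines the basis. The correlation of the residual with a basis function is
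$$R(w)=\mathrm E[r(x)|w\cdot x|]=\sum_ib_i\kappa(w,u_i)-\sum_ja_j\kappa(w,w_j).$$
This function is even, 1-homogeneous and $\|r\|$-Lipschitz. When all $w_j\neq0$,
$$\partial_{a_j}L=-R(w_j),\qquad\nabla_{w_j}L=-a_j\nabla R(w_j).\tag{3}$$
Moreover,
$$\langle f,r\rangle=\sum_ja_jR(w_j)=\sum_ib_iR(u_i)-\|r\|^2\le\|r\|-\|r\|^2\le\tfrac14.\tag{4}$$
We measure the distance from equilibrium on the fast and slow time scales, respectively, by
$$Q=\max_j\frac{|\partial_{a_j}L|}{|w_j|},\qquad P=\sum_j|w_j||\nabla_{w_j}L| .$$

### 3.2 Gradient Flow

**Algorithm 5.** *Adaptive basis gradient flow (ABGF). Start from $a=0$ and independent $w_j$ uniform on $S$. For a constant $\beta\ge1$, follow*
$$\dot a=-\beta\,\nabla_aL,\qquad\dot W=-\nabla_WL .$$

This is ordinary gradient flow with one learning rate per layer.

### 3.3 On-line Learning

**Algorithm 6.** *Adaptive basis stochastic gradient (ABSG). Initialize as in Algorithm 5. At time $n$, draw a fresh $x_n\sim N(0,I_d)$, let $e_n=f^*(x_n)-f(x_n)$ be the current error, and set*
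$$a_{j,n+1}=a_{j,n}+\beta\gamma_ne_n|w_{j,n}\cdot x_n|,$$
$$w_{j,n+1}=w_{j,n}+\gamma_ne_na_{j,n}\operatorname{sgn}(w_{j,n}\cdot x_n)\,x_n .$$
*The step sizes $\gamma_n\in(0,1]$ are deterministic. With $t_n=\sum_{l<n}\gamma_l$, they satisfy*
$$t_n\to\infty,\qquad\sum_n\gamma_n^2(1+t_n)^{18}\le\bar\gamma .$$

For any $\bar\gamma>0$, the choice $\gamma_n=1/(n+n_0)$ is admissible when $n_0$ is large.

## 4 Analysis

We first prove an inequality for the loss, and then deduce from it the convergence of both algorithms.

### 4.1 The Loss near Zero

**Theorem 7.** *Suppose Assumption 1 holds. There is a constant $C_*$, depending only on $d$, such that the following is true with $\Lambda=\Gamma^{C_*}$ and $L_0=(3\Lambda)^{-3}$. For every student of any width with all $w_j\ne0$ and $L\le L_0$,*
$$\langle f,r\rangle\le-L+2Q+\Lambda L^{1/3}P.\tag{5}$$
*In addition, every $u_i$ is within angle $\Lambda L^{1/3}$ of some line $\mathbb Rw_j$.*

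At a critical point, $P$, $Q$ and $\langle f,r\rangle$ all vanish. Hence no such student is critical with $0<L\le L_0$, whatever the number, signs and sizes of its weights.

Step 2 of the proof is a test-function argument in the spirit of [23]. Step 3 replaces the positivity used there. It adapts Pohozaev's dilation identity [16], and Step 4 iterates it by Widman's hole-filling method [20].

*Proof.* We may assume that $d$ is even, since by (1) appending a zero coordinate to all the vectors changes none of the quantities involved. If $r=0$, then (5) is trivial and the angle bound follows from (6) below. So assume $r\ne0$. We fix $i$ and bound $|b_iR(u_i)|$.

**Step 1: a chart around $u_i$.** Write $w=(w_0,w_\perp)$ with $w_0=u_i\cdot w$. For $\varphi$ on $\mathbb R^{d-1}$, let
$$\varphi^\sharp(w)=|w_0|\,\varphi(w_\perp/w_0).$$
Then $R=g^\sharp$ for $w_0\neq 0$, where $g(y)=R(1,y)$. By Lemma 2, $g\in H^{s+1}_{\rm loc}$. For each neuron with $w_{j,0}\ne0$, put $y_j=w_{j,\perp}/w_{j,0}$ and $\alpha_j=a_j|w_{j,0}|$. Sums involving $y_j$ run over these neurons.

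An even function $G$, homogeneous of degree $-d$, satisfies $\int_SG=2\int G(1,y)\,dy$. No other teacher neuron lies in the region $|y|\le\tau$. So for $\varphi\in H^s$ supported in this region, Lemma 2 gives
$$[R,\varphi^\sharp]=c\int(\nabla^sR:\nabla^s\varphi^\sharp)(1,y)\,dy=b_i\varphi(0)-\sum_j\alpha_j\varphi(y_j).\tag{6}$$
By (3) and homogeneity,
$$\sum_j|\alpha_j||\nabla g(y_j)|\le P,\qquad |g(y_j)|\le2Q\quad\text{if }|y_j|\le1.\tag{7}$$

At $(1,y)$, the derivative in $w_0$ acts on a function homogeneous of degree $\ell$ as $\ell-y\cdot\nabla_y$. Consequently, if $\partial^J$ is a partial derivative of order $q\le s$ that contains $z$ derivatives in $w_0$, then
$$|\partial^J\varphi^\sharp(1,y)|\le C|y|^z\sum_{j\le q}|y|^{j-q}|\nabla^j\varphi(y)|.\tag{8}$$
Also, $\nabla^s\varphi^\sharp(1,\cdot)$ vanishes on any open set where $\varphi$ is affine, because $s\ge2$. Define
$$\tilde g(y)=g(y)-g(0)-y\cdot\nabla g(0),\qquad h=h_{\tilde g},\qquad I(\rho)=\int_{|y|<\rho}h^2 .$$
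For derivatives of order $s$ and $|y|\le1$ we then have
$$\partial^JR=\partial^J\tilde g^\sharp,\qquad|\partial^JR(1,y)|\le C|y|^zh(y).\tag{9}$$

Lemma 2 gives $[R,R]=\|r\|^2$, so the $H^s$ norm of $g$ on $\{|y|<2\}$ is at most $C\|r\|$. Fix a smooth function $0\le\chi\le1$, equal to $1$ on $\{|y|\le1\}$ and supported in $\{|y|<2\}$, and let $\chi_\rho(y)=\chi(y/\rho)$. Lemma 3 applied to $\chi\tilde g$, and the Sobolev embedding, give
$$I(1)\le C_0\|r\|^2,\qquad|\nabla g(y)-\nabla g(y')|\le C\|r\||y-y'|^{1/2}\quad(|y|,|y'|\le1).\tag{10}$$

**Step 2: small local energy forces a nearby neuron.** For $\rho\le\tau$, take $\varphi=\chi_{\rho/2}$ in (6). The tensor $\nabla^s\varphi^\sharp$ is supported in $\rho/2\le|y|\le\rho$, where it is $O(\rho^{-s})$. By (9) and Cauchy–Schwarz,
$$\Big|b_i-\sum_j\alpha_j\chi_{\rho/2}(y_j)\Big|\le C\rho^{-3/2}I(\rho)^{1/2}.$$
Call $\rho\le\tau$ *good* if $I(\rho)\le c_0b_i^2\rho^3$, where $c_0$ is chosen so that the right side above is then at most $|b_i|/2$.

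If $\rho$ is good, then $\sum_{|y_j|<\rho}|\alpha_j|\ge|b_i|/2$. By (7), some neuron has $|y_j|<\rho$ and $|\nabla g(y_j)|\le2P/|b_i|$. Expanding $g$ around this $y_j$ with (10), we obtain
$$|\nabla g(0)|\le2P/|b_i|+C\|r\|\rho^{1/2},\tag{11}$$
$$|b_iR(u_i)|=|b_ig(0)|\le2|b_i|Q+2\rho P+C|b_i|\|r\|\rho^{3/2}.\tag{12}$$

**Step 3: contracting the basis.** For $\rho\le\tau/2$, let $D=I(2\rho)-I(\rho)$ be the energy in the annulus $\rho\le|y|\le2\rho$. We claim that there are $c_2\le\frac12$ and $C_2$ such that, for $\rho\le c_2\tau$,
$$I(\rho)\le C_2\big(D+\rho P+|\nabla g(0)|^2/\rho\big).\tag{13}$$

Take $\varphi=\chi_\rho\,y\cdot\nabla g$ in (6). This choice corresponds to moving each $y_j$ radially, and it is admissible because $g\in H^{s+1}_{\rm loc}$. Since $\varphi(0)=0$, (7) gives
$$|[R,\varphi^\sharp]|\le2\rho P .$$
To evaluate the left side, split $\varphi=\varphi_1+\varphi_2$, with $\varphi_1=\chi_\rho\,y\cdot\nabla g(0)$ and $\varphi_2=\chi_\rho\,y\cdot\nabla\tilde g$.

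The tensor $\nabla^s\varphi_1^\sharp$ is supported in the annulus, where it is $O(|\nabla g(0)|\rho^{1-s})$. Hence
$$|[R,\varphi_1^\sharp]|\le C|\nabla g(0)|\rho^{-1/2}D^{1/2}\le C\big(D+|\nabla g(0)|^2/\rho\big).$$

Next, $\varphi_2^\sharp=\chi_\rho(w_\perp/w_0)\,Z\tilde g^\sharp$, where $Z=w_\perp\cdot\nabla_{w_\perp}$. Expand $\partial^J\varphi_2^\sharp$ by the Leibniz rule. If $\nu\ge1$ derivatives fall on the cutoff, that factor is $O(\rho^{-\nu})$ and is supported in the annulus. By (8), applied to $y\cdot\nabla\tilde g$ with $q=s-\nu$, the other factor is $O(\rho^\nu h)$ there. All such terms therefore contribute $O(D)$ to $[R,\varphi_2^\sharp]$.

For the remaining term use $\partial^JZ=(Z+s-z)\partial^J$. Writing $F=\partial^JR(1,\cdot)$ and integrating by parts,
$$\int\chi_\rho F\,\big(y\cdot\nabla F+(s-z)F\big)=\int\Big(\big(\tfrac32-z\big)\chi_\rho-\tfrac12\,y\cdot\nabla\chi_\rho\Big)F^2 .$$
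Now sum over $J$. The terms containing $\nabla\chi_\rho$ are $O(D)$. Of the others, those with $z\ge1$ are $O(\rho^2I(2\rho))$ by (9), and those with $z=0$ add up to $\frac32\int\chi_\rho|\nabla^s\tilde g|^2$. Altogether,
$$\int_{|y|<\rho}|\nabla^s\tilde g|^2\le C\big(D+\rho P+|\nabla g(0)|^2/\rho+\rho^2I(2\rho)\big).$$
Lemma 3 applied to $\chi_\rho\tilde g$ gives $I(\rho)\le C\int_{|y|<\rho}|\nabla^s\tilde g|^2+CD$. Since $I(2\rho)=I(\rho)+D$, the term $C\rho^2I(\rho)$ can be absorbed on the left when $c_2$ is small. This proves (13).

**Step 4: choice of scales.** Put
$$\rho_1=C_1(\|r\|/|b_i|)^{2/3},\qquad\rho_0=c_1k^{-2/3}\rho_1,\qquad N=\lceil C_3\log(2k)\rceil,$$
where $C_1=(C_0/c_0)^{1/3}$, and $c_1\le1$ and $C_3$ are fixed below. Since $2^N\le\Gamma^C$, a large $C_*$ ensures that $4^N\rho_1\le c_2\tau$ whenever $L\le L_0$.

By (10), $\rho_1$ is good. So some neuron is within angle $\rho_1\le\Lambda L^{1/3}$ of $\pm u_i$, which is the last assertion of the theorem.

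Choose $c_1$ so that the last term of (12), at $\rho=\rho_0$, is at most $\|r\|^2/(2k)$. We claim that
$$|b_iR(u_i)|\le\frac{\|r\|^2}{2k}+2|b_i|Q+C8^N\rho_1P.\tag{14}$$
If $\rho_0$ is good, this follows from (12) at $\rho_0$. If $\|r\|^2\le8^N\rho_1P$, it follows from (12) at $\rho_1$, whose last term is $C\|r\|^2$. It remains to exclude the case in which both conditions fail. In that case
$$I(\rho_0)>c_4\|r\|^2/k^2\qquad\text{and}\qquad\rho_1P<8^{-N}\|r\|^2,$$
where $c_4=c_0c_1^3C_1^3$.

The second inequality gives $P/|b_i|\le C\|r\|\rho_1^{1/2}$. By (11) at $\rho_1$, we get $|\nabla g(0)|^2\le C\|r\|^2\rho_1$. Thus, for $\rho=2^\nu\rho_1$ with $N\le\nu<2N$,
$$C_2\big(\rho P+|\nabla g(0)|^2/\rho\big)\le C2^{-N}\|r\|^2\le\tfrac12I(\rho_0)\le\tfrac12I(\rho),$$
provided $C_3$ is large. Then (13) gives $I(2\rho)\ge(1+\frac1{2C_2})I(\rho)$ at each of these $N$ scales, and so
$$I(1)\ge\Big(1+\frac1{2C_2}\Big)^N\frac{c_4\|r\|^2}{k^2}.$$
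For large $C_3$ this contradicts (10). Hence (14) holds.

Finally, sum (14) over $i$ and use (4) and $\sum_i|b_i|\le1$:
$$\langle f,r\rangle\le-\tfrac12\|r\|^2+2Q+\Gamma^C\|r\|^{2/3}P .$$
This implies (5) when $C_*$ is large. ∎

### 4.2 Convergence of ABGF

**Theorem 8.** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $\epsilon=(L_0/3)^{1/2}$, and run Algorithm 5 with*
$$m\ge(3/\epsilon)^d\log(k/\delta),\qquad\beta\ge\epsilon^{-4}.$$
*Then the flow exists for all time. With probability at least $1-\delta$, for all $t\ge1$,*
$$L(t)\le\frac{6m+32\beta^{-1}\log t}{t},$$
*and every $u_i$ is within angle $\Lambda L(t)^{1/3}$ of some line $\mathbb Rw_j(t)$.*

In particular, $m\ge\Gamma^C\log(k/\delta)$ and $\beta\ge\Gamma^C$ suffice.

*Proof.* **Existence.** By (3) and Euler's identity, $\frac{d}{dt}|w_j|^2=2a_jR(w_j)=\frac d{dt}a_j^2/\beta$. This is the balance law of [9], and it gives $|w_j|^2=1+a_j^2/\beta\ge1$. By (4), the quantity $M=\sum_j|w_j|^2$ satisfies
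$$\dot M=2\langle f,r\rangle\le\tfrac12 .$$
On bounded time intervals the parameters thus stay in a compact set on which the vector field is Lipschitz. The flow is therefore global, and
$$-\dot L=\beta|\nabla_aL|^2+|\nabla_WL|^2.\tag{15}$$

**The fast time scale.** The sphere is covered by at most $(3/\epsilon)^d$ caps of Euclidean radius $\epsilon$, so each such cap has probability at least $(\epsilon/3)^d$. Hence, with probability at least $1-\delta$, every $i$ has an index $j(i)$ with $|w_{j(i)}(0)-u_i|\le\epsilon$. We work on this event.

Let $T_1=\epsilon^2\le\frac12$. By (15), each $w_j$ moves by at most $\sqrt{T_1L(0)}\le\epsilon$ up to time $T_1$. Define $a^\circ_j=\sum_{i:j(i)=j}b_i$, so that $|a^\circ|\le1$. For $t\le T_1$, (4) and the Lipschitz property of $R$ give
$$\frac d{dt}\frac{|a-a^\circ|^2}{2\beta}=-\|r\|^2+\sum_ib_i\big(R(u_i)-R(w_{j(i)})\big)\le-\|r\|^2+2\epsilon\|r\|\le-L+2\epsilon^2 .$$
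Integrating, and using that $L$ is nonincreasing,
$$L(T_1)\le2\epsilon^2+\frac1{2\beta T_1}\le L_0 .$$

**The slow time scale.** Theorem 7 now applies at all $t\ge T_1$, which gives the statement on angles. For the rate we may assume $L>0$. By (15), $Q^2\le-\dot L/\beta$ and $P^2\le-M\dot L$. From (5) and Young's inequality,
$$\dot M\le-2L+4Q+2\Lambda L^{1/3}P\le-L-\frac8\beta\frac{\dot L}L-2\Lambda^2ML^{-1/3}\dot L .$$
Let $\Phi=M\exp(3\Lambda^2L^{2/3})$. The exponential factor lies in $[1,2]$, since $3\Lambda^2L_0^{2/3}=1/3$. Its derivative cancels the last term above, so
$$\dot\Phi\le-L-\frac{16}\beta\frac{\dot L}L .$$
We have $\Phi\ge0$, $\Phi(T_1)\le2(m+T_1/2)\le3m$ and $L(T_1)\le1$. For $t\ge1$, therefore,
$$\frac t2L(t)\le\int_{T_1}^tL\le3m+\frac{16}\beta\log\frac1{L(t)} .$$
If $L(t)<1/t$, the claimed bound is immediate. Otherwise $\log(1/L(t))\le\log t$, and the bound follows from the last display. ∎

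### 4.3 Convergence of ABSG

**Theorem 9.** *Suppose Assumption 1 holds, and let $m,\beta,\delta$ be as in Theorem 8. If $\bar\gamma$ is small enough, the loss of Algorithm 6 converges to zero with probability at least $1-2\delta$.*

*Proof.* Condition on an initialization in the event used in Theorem 8. In the variables $\theta=(a/\sqrt\beta,W)$ the algorithm reads $\theta_{n+1}=\theta_n-\gamma_nG_n$, with $\mathrm E_nG_n=\nabla L(\theta_n)$. Write $L_n=L(\theta_n)$. Below, $K$ denotes constants that may depend on $d$, $m$, $\beta$ and the teacher. In particular, $|G_n|\le K(1+|\theta_n|)^3|x_n|^2$.

**One-step estimates.** Let $\Omega$ be the set on which $|w_j|^2-a_j^2/\beta\ge1/4$ for all $j$. For $\theta\in\Omega$ and any $v$,
$$L(\theta+v)\le L(\theta)+\nabla L(\theta)\cdot v+K(1+|\theta|+|v|)^4|v|^2 .$$
For $|v|\le1/4$ this follows from (1), since all $|w_j|\ge1/4$ along the segment. For $|v|>1/4$ it follows from the quartic growth of $L$ and the cubic growth of $\nabla L$.

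Put $\omega_n=\gamma_n^2(1+|\theta_n|)^{18}$. Since $\theta\cdot\nabla L=-2\langle f,r\rangle$, for $\theta_n\in\Omega$ we obtain
$$\mathrm E_nL_{n+1}\le L_n-\gamma_n|\nabla L(\theta_n)|^2+K\omega_n,\tag{16}$$
$$\mathrm E_n|\theta_{n+1}|^2\le|\theta_n|^2+4\gamma_n\langle f,r\rangle+K\omega_n.\tag{17}$$
In the increment of $|w_j|^2-a_j^2/\beta$, the terms of first order in $\gamma_n$ cancel exactly. Its expected absolute value is thus at most $K\omega_n$.

**Stability.** For $B>1$, let $\sigma$ be the first $n$ at which $\theta_n\notin\Omega$ or $1+|\theta_n|>B(1+t_n)$. Then $\sum_{n<\sigma}\omega_n\le B^{18}\bar\gamma$. By Markov's inequality, the first kind of exit has probability at most $KB^{18}\bar\gamma$.

For the second kind, apply (2) to $|\theta_n|^2/(1+t_n)^2$ stopped at $\sigma$. By (17), (4) and $\sum_n\gamma_n/(1+t_{n+1})^2\le1$, its probability is at most $(m+1+KB^{18}\bar\gamma)/(B-1)^2$. Taking $B$ large and then $\bar\gamma$ small gives $\Pr(\sigma<\infty)\le\delta/3$.

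**Reaching the threshold.** By Theorem 8 there is a time $T$, the same for all the initializations considered, at which the flow has loss at most $\delta L_0/12$. Up to time $T+1$ these flows stay in a fixed compact subset of the interior of $\Omega$. Let $n_1$ be the first index with $t_{n_1}\ge T$.

For small $\bar\gamma$, the ODE approximation gives $L_{n_1}\le\delta L_0/6$ except with probability $\delta/3$. Given this, (16) and (2) show that $L_n$ exceeds $L_0$ between $n_1$ and $\sigma$ with probability at most $\delta/6+KB^{18}\bar\gamma/L_0\le\delta/3$. Hence the event
$$\mathcal E=\{\sigma=\infty,\ \ L_n\le L_0\text{ for all }n\ge n_1\}$$
has probability at least $1-\delta$.

**The limit.** By (16) and Theorem 4, almost surely on $\mathcal E$ the sequence $L_n$ converges and $\sum_n\gamma_n|\nabla L(\theta_n)|^2<\infty$.

On $\Omega$ we have $Q\le2|\nabla L|$ and $P\le|\theta||\nabla L|$. Fix $\lambda>0$. When $\theta_n\in\Omega$ and $\lambda\le L_n\le L_0$, inequalities (5) and (17), together with Young's inequality, give
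$$\mathrm E_n\big[1+|\theta_{n+1}|^2\big]\le\Big(1+\frac K\lambda\gamma_n|\nabla L(\theta_n)|^2\Big)\big(1+|\theta_n|^2\big)+K\omega_n-3\lambda\gamma_n .$$
Apply Theorem 4 from time $n_1$, stopping the process when one of these conditions fails. Almost surely on $\mathcal E\cap\{\inf_{n\ge n_1}L_n\ge\lambda\}$ it gives $\sum_n\gamma_n<\infty$. This is false, so that event has probability zero.

Taking $\lambda=1,\frac12,\frac13,\dots$ shows that $\inf_{n\ge n_1}L_n=0$ almost surely on $\mathcal E$. Since $L_n$ converges and zero loss is absorbing, $L_n\to0$ there. ∎

## 5 Discussion

With a fast output layer, a network of fixed width learns every teacher of the form considered to zero loss, and locates each of its neurons. Adaptation of the basis is necessary for this. By the last assertion of Theorem 7, a frozen basis that misses some $u_i$ by an angle $\vartheta$ has loss at least $\min\{L_0,(\vartheta/\Lambda)^3\}$ for every choice of output weights.

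When the output weights are solved exactly, as in variable projection [12], both $Q$ and $\langle f,r\rangle$ vanish and the $|w_j|$ remain equal to one. Then (5) gives $-\dot L\ge L^{4/3}/(\Lambda^2m)$. Starting from $L\le L_0$, this yields $L(t)\le(3\Lambda^2m/t)^3$, the exponent found in [21] for a single teacher neuron. The bound holds for as long as that limiting flow exists. We have not excluded collisions of basis functions in it, an issue that does not arise for finite $\beta$.

The constants were not tracked in $d$, and the width in Theorem 8 is at least exponential in $d$. Statistical query lower bounds [11] suggest that some superpolynomial dependence is unavoidable. If the basis is initialized uniformly on the unit sphere of a subspace containing all the $u_i$, then by (1) the flow stays in that subspace, and $d$ may be replaced by its dimension.

We have proved convergence of the loss, but not of the individual parameters. Biases and inputs without rotational symmetry are also left open, since they require a substitute for Lemma 2.
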